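# Minimax rates for distributed modal regression with heterogeneous machines

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study linear modal regression on $K$ machines that hold $m$ observations each and share a slope, but may have different intercepts and error laws. We determine the minimax rate for the slope, up to constant factors, for every $K$ and $m$. The dimension is fixed, the design is non-singular with bounded fourth moments, and the error densities have known Hölder smoothness $s\ge2$ and a separated, non-degenerate mode. Even with unlimited communication, the full-sample rate $(Km)^{-(s-1)/(2s+1)}$ is attainable if and only if $K=O(m^{s-2})$. For $s=3$ and $K>m$, the rate is $m^{-4/7}\min\{m,\log(eK/m)\}^{-10/7}$. One round of averaging attains the minimax rate in every regime. If the machines differ only by shifts of the response, and the errors have a bounded first moment, the threshold becomes $m^{s-1/2}$, and we again find the rate for every $K$ and $m$. The main tool is an initial estimator with signed weights, whose expectation is more concentrated than any ordinary estimator can be.

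**KEYWORDS** Modal regression; divide-and-conquer; fixed effects; minimax rate; bias–variance trade-off

## 1. Introduction

Large data sets are usually assembled from many sources, such as hospitals, sensors or time windows. The sources may share a regression effect, but they seldom share a baseline level or a noise distribution. In mean regression, centring each batch removes the baselines. This device fails in modal regression (Lee, 1989; Kemp & Santos Silva, 2012; Yao & Li, 2014), because the mode of a difference need not be the difference of the modes. From $n$ identically distributed observations with a density of smoothness $s$, a mode can be estimated at the optimal rate $n^{-(s-1)/(2s+1)}$ (Romano, 1988; Tsybakov, 1990). We ask how much of this accuracy survives when $n=Km$ observations come from $K$ dissimilar machines.

Three lines of work bear on this question. The first concerns distributed algorithms for modal regression. Wang and Li (2021) used a surrogate loss, Jin et al. (2023) combined local penalized estimators, Wang (2023) combined local summaries while allowing for heterogeneity, and Ma and Xia (2025) aggregated a linear-type estimator. The second concerns the limits of divide-and-conquer (DAC) averaging. Shi et al. (2018) and Banerjee et al. (2019) studied averages of cube-root estimators, and Volgushev et al. (2019) determined how many machines averaged quantile regression tolerates. The third concerns the incidental parameter problem of Neyman and Scott (1948). Ullah et al. (2021) derived limit distributions for modal regression with fixed effects in long panels. For quantile regression, Galvao et al. (2020) obtained centred normal limits when $K(\log m)^2/m\to0$, and Chiang and Wu (2026) reached $K=o(m^3)$ by bias correction; see also Arellano et al. (2026). These papers analyse particular procedures. We know of no result that gives the best attainable accuracy for modal regression with heterogeneous batches.

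Our starting point is a condition of Ma and Xia (2025): the error of the initial estimator must be at most of the order of the bandwidth. With identical machines, one good initial estimator serves them all. When each machine has its own intercept, that intercept must be located from $m$ observations, while the optimal bandwidth shrinks with $n$. The condition then fails for large $K$.

We show that this is an obstacle for every method, and we find its cost. Under the conditions of Section 2.3, the full-sample rate is lost once $K$ exceeds the order $m^{s-2}$. Further machines help only through a power of a logarithm, until the error reaches a floor of order $m^{-(s-1)}$. A simple average of suitable local estimators matches this lower bound for all $K$ and $m$. If the machines differ only by shifts, and the errors have a bounded first moment, the threshold is $m^{s-1/2}$. Differences in the shape of the noise are therefore polynomially more costly than differences in its location. Along the way we determine the bias–variance trade-off for modal regression on one machine. Such trade-offs were studied for linear functionals by Low (1995), and more generally by Derumigny and Schmidt-Hieber (2023).

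Several tools are borrowed. Unbiased estimation of polynomials and moment matching follow Lepski et al. (1999) and Cai and Low (2011). The polynomials in Lemma A.1 are a Jackson-type version of the outcome probabilities in amplitude estimation (Brassard et al., 2002), and multiplying signed weights along a path resembles quasi-probability simulation (Pashayan et al., 2015). The hyperbolic truncation in Lemma A.3 is familiar from nonlinear functional estimation (Robins et al., 2008). The shift-invariant moments in Appendix A.5 are in the spirit of Bonhomme (2012) and Bandeira et al. (2020).

Section 2 gives the models, the estimator and the main results. Section 3 works out two examples. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Models with heterogeneous machines

Machine $k$ holds a batch $\mathcal X_k=\{(X_{ki},Y_{ki})\}_{i=1}^m$ drawn from a law $P_k$. Here $X=(1,Z^\top)^\top\in\mathbb R^p$, with $p\ge2$ fixed, and
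$$Y_{ki}=X_{ki}^\top\beta_k+\varepsilon_{ki},\qquad \operatorname{Mode}(\varepsilon_{ki}\mid X_{ki})=0 .$$
The *slope* consists of the last $p-1$ coordinates of $\beta_k$. Let $\mathcal P$ be the class of laws defined in Section 2.3. We consider three models.

- **(M1)** The laws $P_1,\dots,P_K\in\mathcal P$ are arbitrary. The target is $K^{-1}\sum_k\beta_k$.
- **(M2)** The laws $P_1,\dots,P_K\in\mathcal P$ have a common slope, which is the target.
- **(M3)** There is one $P\in\mathcal P$ with $E|\varepsilon|\le M$, where $M$ is the constant defining $\mathcal P$. Each $P_k$ is the law of $(X,Y+\alpha_k)$ under $P$, for an arbitrary $\alpha_k\in\mathbb R$. The target is the slope.

Write $R_1,R_2,R_3$ for the corresponding minimax root mean squared errors. The infimum is over all estimators based on all $n=Km$ observations, with no limit on communication or computation.

### 2.2. A signed initial estimator and its DAC version

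Consider one machine, with coefficient $\beta$ and conditional error density $f(\cdot\mid x)$. Put $q=s-1$, $\ell=\lceil q\rceil-1$ and $\tilde X=X\,1\{\|X\|\le2M\}$. Then $\beta$ is a zero of the score
$$G(b)=E\{\tilde Xf'(X^\top(b-\beta)\mid X)\}.$$
Let $\mathcal K$ be a smooth, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\ell$. For $0\le\nu\le\ell$, we estimate $\nabla^\nu G(b)$ through
$$\xi_{\nu,t}(b)=\tilde X^{\otimes(\nu+1)}\,t^{-\nu-2}\,\mathcal K^{(\nu+1)}\{(X^\top b-Y)/t\}. \tag{1}$$

A Taylor expansion about an initial value at distance $d$ from $\beta$ leaves a bias of order $d^q$. No ordinary initial estimator achieves $d\ll m^{-q/(2s+1)}$ uniformly. In an average over many machines, however, it is enough for the initial value to be accurate in expectation, and negative weights are allowed.

**Definition 2.1.** A *signed draw* consists of finitely many known points $z_i$ and statistics $\hat w_i$ such that $\sum_i\hat w_i=1$ and $w_i=E\hat w_i>0$. It has *accuracy* $\eta$ for a vector $\mu$, and *cost* $\Lambda$, if
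$$\sum_iw_i\|z_i-\mu\|^{2\ell+2}\le\eta^{2\ell+2},\qquad E\hat w_i^2\le e^{\Lambda}w_i^2\quad\text{for all }i.$$

Signed draws can be composed. Suppose that they are made successively from disjoint blocks of data, and that each may depend on the indices chosen earlier. Give each path of indices the product of its weights. Summing over the last index first shows that these products add to one. For a fixed path, the factors are independent. Hence the costs add, and the mean weight of a path is its probability under an ordinary random process with transition probabilities $w_i$. We use this rule to run gradient ascent in expectation.

**Algorithm 1.** The input is the batches and a bandwidth $h$. Each machine splits its batch into three nearly equal parts, one for each of Steps A–C.

- **A. Initialization.** Compute a rough value $b_0$ by maximizing a kernel objective with a constant bandwidth (Appendix A.1).
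- **B. Signed refinement.** Take projected gradient steps from $b_0$, replacing each gradient by a signed draw of $G$ (Lemma A.2 and (A10)). For each path $\mathbf i$, record its end point $b_{\mathbf i}$ and its weight $\hat w_{\mathbf i}$.
- **C. Correction.** Compute $\hat\beta_h=\sum_{\mathbf i}\hat w_{\mathbf i}\Gamma(b_{\mathbf i})$, where $\Gamma$ is the Taylor correction of Lemma A.3.
- **D. Aggregation.** Send $\hat\beta_h$ to the master machine, which returns the average of the $K$ vectors.

### 2.3. Theoretical analysis

Fix $s\ge2$ and $M\ge M_0(s,p)$, where $M_0$ is a sufficiently large constant. We use the following conditions.

- **(C1)** The batches are independent, and the observations within each batch are iid.
- **(C2)** For every $x$, the density $f(\cdot\mid x)$ and its first $\ell+1$ derivatives are bounded by $M$ on $\mathbb R$. The last of these derivatives is Hölder continuous with exponent $q-\ell$ and constant $M$.
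- **(C3)** For every $x$ and $u$, $f(u\mid x)\le f(0\mid x)-M^{-1}\min(u^2,1)$. Moreover, $f'(u\mid x)-f'(v\mid x)\le-(u-v)/M$ whenever $-1/M\le v\le u\le1/M$.
- **(C4)** $E\|X\|^4\le M$, $E(XX^\top)\succeq M^{-1}I$ and $\|\beta\|\le M$.

Condition (C1) is assumed throughout, and $\mathcal P$ is the class of laws satisfying (C2)–(C4). The errors may be skewed, heteroscedastic and multimodal, and no smoothness in $x$ is required. The case $s=3$ corresponds to the smoothness assumed by Ma and Xia (2025). Positive constants $c,C$, and the constants in $\asymp$, depend only on $s,p,M$.

For $0<a<1$, define
$$\Lambda_a(m,h)=m(mh)^{-1/(1-a)},\qquad K_a=m^{a(2s+1)-1},\qquad a_0=\frac{s-1}{2s+1}.$$
Thus $\Lambda_a(m,h)$ equals $1$ at $h=m^{-a}$ and equals $m$ at $h=1/m$. Our first result concerns a single batch.

**Proposition 2.1.** *Let $1/m\le h\le m^{-1/(2s+1)}$ and $\Lambda=\Lambda_{a_0}(m,h)$.*

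*(i) There is an estimator $\hat\beta_h$, based on $m$ observations, such that for all $P\in\mathcal P$,*
$$\|E\hat\beta_h-\beta\|\le Ch^{s-1},\qquad E\|\hat\beta_h-\beta\|^2\le\frac{Ce^{C\Lambda}}{mh^3}.$$

*(ii) Every estimator $\hat\beta$ with $\sup_{\mathcal P}\|E\hat\beta-\beta\|\le ch^{s-1}$ satisfies*
$$\sup_{\mathcal P}E\|\hat\beta-\beta\|^2\ge\frac{ce^{\Lambda}}{mh^3}.$$

*(iii) No estimator has bias at most $cm^{-(s-1)}$ throughout $\mathcal P$.*

**Remark 2.1.** The usual trade-off, with bias $h^{s-1}$ and variance $(mh^3)^{-1}$, can be maintained down to $h\asymp m^{-a_0}$. Below that point, reducing the bias has an exponential price. The smallest possible worst-case bias is of order $m^{-(s-1)}$.

Now define
$$r_a(K,m)=\begin{cases}(Km)^{-(s-1)/(2s+1)},&K\le K_a,\\[2pt] \big(m^{a}L^{1-a}\big)^{-(s-1)},\quad L=\min\{m,\log(eK/K_a)\},&K>K_a.\end{cases} \tag{2}$$

**Theorem 2.1.** *Under (C1)–(C4), for all $K,m\ge1$,*
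$$R_1\asymp R_2\asymp r_{a_0}(K,m).$$
*The rate is attained by averaging the local estimators of Proposition 2.1(i) with a suitable $h$. In particular, the full-sample rate is attainable if and only if $K=O(m^{s-2})$.*

**Remark 2.2.** The lower bound holds even if all error densities are log-concave and all machines have the same known covariate law. The upper bound allows the slopes to differ, and each machine sends only $p$ numbers, once. Thus neither a common slope nor further communication improves the rate.

The theorem also gives the limit of DAC averaging for identical machines.

**Corollary 2.1.** *Suppose that $P_1=\dots=P_K\in\mathcal P$. Among all estimators of $\beta$ of the form $K^{-1}\sum_kg(\mathcal X_k)$, where $g$ may depend on $K$ and $m$, the minimax root mean squared error is of order $r_{a_0}(K,m)$.*

When the machines differ only by shifts, they can learn the shape of the error density together, and the answer changes.

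**Theorem 2.2.** *In model (M3), which includes the bound $E|\varepsilon|\le M$, for all $K,m\ge1$,*
$$R_3\asymp r_{1/2}(K,m).$$
*In particular, the full-sample rate is attainable if and only if $K=O(m^{s-1/2})$.*

**Remark 2.3.** In both theorems, $K_a$ is the number of machines at which the pooled bandwidth $n^{-1/(2s+1)}$ equals $m^{-a}$. One may read $m^{-a}$ as the accuracy with which one machine can locate its own line. This accuracy is nonparametric when the machine has its own error law, and parametric when the law is shared.

**Remark 2.4.** Our estimators use $s$ and $M$, and the estimator for Theorem 2.2 takes several rounds. They are designed to establish the rates. We make no claim about their computing time or their numerical performance at practical sample sizes.

## 3. Examples

**Example 3.1.** For $s=3$, the results are collected in Table 1, with $L$ as in (2). The first row is Theorem 2.1 applied to a single batch of size $n$.

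**Table 1.** Minimax rates for $s=3$.

| Setting | Rate $n^{-2/7}$ holds for | Rate beyond that | Order as $K\to\infty$ |
|---|---|---|---|
| Identical machines | all $K$ | – | $0$ |
| Shifted machines (M3) | $K=O(m^{5/2})$ | $(mL)^{-1}$ | $m^{-2}$ |
| Different error laws (M1), (M2) | $K=O(m)$ | $m^{-4/7}L^{-10/7}$ | $m^{-2}$ |
| Identical machines, averaging only | $K=O(m)$ | $m^{-4/7}L^{-10/7}$ | $m^{-2}$ |

**Example 3.2.** For $s=2$, Theorem 2.1 gives $R_2\asymp m^{-1/5}\min\{m,\log(eK)\}^{-4/5}$. Polynomially many machines with different error laws therefore improve on one machine by only a logarithmic factor. Shifted machines, in contrast, attain $n^{-1/5}$ up to $K\asymp m^{3/2}$.

## Appendix. Proofs

Write $\|V\|_2=(E\|V\|^2)^{1/2}$, and put
$$\tau=m^{-1/(2s+1)},\qquad \delta=m^{-a_0}=\tau^q=(m\tau^3)^{-1/2}.$$
In the upper bounds we may assume that $m$ exceeds any fixed constant, since otherwise the zero estimator suffices. We may also assume that $h\ge C_1/m$ for a large constant $C_1$, since increasing $h$ to this value changes only the constants.

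### A.1. Preliminaries

**The score.** By (C4), $E(\|X\|^2;\|X\|>2M)\le1/(4M)$, so $E(\tilde X\tilde X^\top)\succeq(2M)^{-1}I$. By (C2), $G$ is bounded and Lipschitz, its derivatives up to order $\ell$ are bounded, and $\nabla^\ell G$ is Hölder with exponent $q-\ell$.

Put $d_0=1/(2M^2)$. Condition (C3) gives $G(\beta)=0$. For $\|b-\beta\|\le d_0$, it also gives $(b-\beta)^\top G(b)\le-d_0\|b-\beta\|^2$ and, if $\ell\ge1$, $\nabla G(b)\preceq-d_0I$. Expanding the square, we find constants $\varsigma>0$ and $\rho\in(0,1)$ such that
$$\|b+\varsigma G(b)-\beta\|\le\rho\|b-\beta\|\qquad\text{if }\|b-\beta\|\le d_0. \tag{A1}$$
Integration by parts and Taylor's formula give, for all $b$ and $0<t\le1$,
$$\|E\xi_{\nu,t}(b)-\nabla^\nu G(b)\|\le Ct^{q-\nu},\qquad E\|\xi_{\nu,t}(b)\|^k\le C_kt^{1-k(\nu+2)}. \tag{A2}$$

**Step A.** The function $\mathcal Q(b)=E\{1(\|X\|\le2M)f(X^\top(b-\beta)\mid X)\}$ is Lipschitz. By (C3), $\mathcal Q(\beta)-\mathcal Q(b)\ge c\|b-\beta\|^2$ for $\|b\|\le M$. Let $b_0$ maximize the kernel estimate of $\mathcal Q$, with a small constant bandwidth, over a fine fixed grid in this ball. Hoeffding's inequality yields
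$$P(\|b_0-\beta\|>d_0/4)\le Ce^{-cm}. \tag{A3}$$
The same argument works with any other constant bound on $\|\beta\|$. Let $\Pi$ be the projection onto the ball with centre $b_0$ and radius $d_0/2$. If $\|b_0-\beta\|\le d_0/2$, this ball contains $\beta$, and (A1) holds throughout it.

**A schedule.** Let $\lambda=\{(1+\rho)/2\}^{1/q}$, so that $\rho<\lambda^q\le\lambda<1$. Given $C_1/m\le\eta\le1$, let $T$ be the largest integer with $\eta\lambda^{1-T}\le1$. For $1\le l\le T$, put
$$\eta_l=\eta\lambda^{l-T},\qquad m_l=\lfloor(1-\lambda)m\lambda^{T-l}/4\rfloor. \tag{A4}$$
Then $\sum_lm_l\le m/4$, $m_l\eta_l\asymp m\eta$ and $\rho^T\le\eta^q$.

**A band-limited density.** Let $k_0=2\ell+4$, and let $\kappa$ be the probability density proportional to the convolution of $(1-|u|)_+$ with $\{\sin(u/k_0)/u\}^{k_0}$. It is even and entire. Its Fourier transform $\hat\kappa$ is continuous, nonnegative and supported in $[-1,1]$. For real $u$ and complex $z$,
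$$\kappa(u)\asymp(1+|u|)^{-k_0},\qquad|\kappa(u+z)|\le Ce^{C|z|}\kappa(u). \tag{A5}$$
The lower bound holds because averages of $\sin^{k_0}$ over intervals of a fixed length are bounded away from zero. The upper bounds follow from $|\sin w/w|\le Ce^{|\operatorname{Im}w|}/(1+|w|)$ and $1+|u|\le(1+|u+z|)(1+|z|)$.

### A.2. Signed draws

**Lemma A.1.** *Let $\xi_1,\dots,\xi_{m'}$ be iid real variables with mean $\mu\in[-A,A]$, where $A$ is known, and variance at most $v$. For every integer $1\le N\le m'/2$, there is a signed draw of $\mu$ with accuracy $CA/N$ and cost*
$$\log\sum_{k=0}^N\frac{y^k}{k!},\qquad y=\frac{CN^2v}{m'A^2}.$$
*This cost is at most $y$, and at most $N\log\{e\max(1,y/N)\}$.*

**Proof.** Rescale so that $A=1/2$. By Poisson summation,
$$\kappa_N(\phi):=\sum_{j\in\mathbb Z}\kappa(N\phi+2\pi Nj)=\frac1{2\pi N}\sum_{|k|<N}\hat\kappa(k/N)e^{\mathrm ik\phi}.$$
For $1\le i\le2N$, put $\phi_i=\pi i/N$ and $z_i=\cos\phi_i$, and define
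$$p_i(\cos\theta)=\tfrac\pi2\{\kappa_N(\phi_i-\theta)+\kappa_N(\phi_i+\theta)\}.$$
The right side is an even trigonometric polynomial in $\theta$, so $p_i$ is a polynomial of degree less than $N$. It is positive on $[-1,1]$, and the Fourier expansion gives $\sum_ip_i\equiv1$.

The numbers $N\phi_i+2\pi Nj$ run once through $\pi\mathbb Z$, and $|z_i-\cos\theta|\le|\phi_i+2\pi j\pm\theta|$. Hence (A5) gives
$$\sum_ip_i(\mu)|z_i-\mu|^{2\ell+2}\le\frac{\pi}{N^{2\ell+2}}\sup_u\sum_{k\in\mathbb Z}\kappa(\pi k+u)|\pi k+u|^{2\ell+2}\le\frac C{N^{2\ell+2}}.$$

The function $\arccos$ is holomorphic and Lipschitz on the disc of radius $3/4$. By (A5), therefore, $|p_i(\mu+z)|\le Ce^{CN|z|}p_i(\mu)$ for $|z|\le1/4$. Cauchy's estimate on the circle of radius $k/(4N)$ yields
$$|p_i^{(k)}(\mu)|\le(CN)^kp_i(\mu),\qquad1\le k\le N.$$

Let $U_k(\xi)$ be the average of all products of $k$ distinct observations. Obtain $\hat w_i$ from $p_i(\mu)$ by replacing each $\mu^k$ with $U_k(\xi)$. Then $\sum_i\hat w_i=1$ and $E\hat w_i=p_i(\mu)$. The binomial formula gives
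$$\hat w_i=\sum_{k\le N}p_i^{(k)}(\mu)\,U_k(\xi-\mu)/k!.$$
These terms are orthogonal, and $EU_k(\xi-\mu)^2\le v^k/\binom{m'}k\le k!(2v/m')^k$. Thus $E\hat w_i^2\le p_i(\mu)^2\sum_{k\le N}y^k/k!$. The last sum is at most $e^y$, and at most $\max(1,y/N)^Ne^N$. ∎

**Lemma A.2.** *Suppose that $\eta\le1$ and that $m'\eta$ exceeds a sufficiently large constant. For every $b$, a block of $m'$ observations yields a signed draw of $G(b)$ with accuracy $C\eta$ and cost $C\Lambda_{a_0}(m',\eta)$.*

**Proof.** By splitting the block and composing, it suffices to treat one coordinate. Write $\Lambda=\Lambda_{a_0}(m',\eta)$. By assumption, $\Lambda/m'$ is small. Put $t_0=(\Lambda/m')^{1/(2s+1)}$, so that $t_0^q=\eta\Lambda$, and let $t_j=2^{-j}t_0$. Let $J\ge0$ be the least integer with $t_J^q\le\eta$.

Consider the variable $\xi_{0,t_0}(b)$ at level $0$, and the variables $\xi_{0,t_j}(b)-\xi_{0,t_{j-1}}(b)$ at levels $1\le j\le J$. By (A2), their means are bounded by $A_0=C$ and $A_j=Ct_j^q$, and their variances by $Ct_j^{-3}$. The sum of their means is within $C\eta$ of $G(b)$.

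Apply Lemma A.1 to each level, on disjoint sub-blocks of sizes $m_j'=\lfloor2^{-qj/2}m'/4\rfloor$, with
$$N_0=\lceil1/\eta\rceil,\qquad N_j=\lceil2^{-qj/2}\Lambda\rceil\quad(1\le j\le J).$$
The minimality of $J$ gives $2^{-qj/2}\Lambda>2^{-q}$, so $N_j\le C2^{-qj/2}\Lambda$ for $j\ge1$. It follows that $m'_j\ge2N_j$ at every level.

Compose the draws and add their points. The accuracy at level $j$ is $CA_j/N_j\le C\eta2^{-qj/2}$. By Minkowski's inequality, the total accuracy is $C\eta$.

The cost at level $0$ is at most
$$\frac C{m't_0^3\eta^2}=\frac{C\Lambda^2}{m't_0^{2s+1}}=C\Lambda.$$
At level $j\ge1$, we have $y/N_j\le CN_j/(m'_jt_j^{2s+1})\le C2^{(2s+1)j}$. The cost is therefore at most $CjN_j\le Cj2^{-qj/2}\Lambda$. These costs sum to at most $C\Lambda$. ∎

### A.3. The correction

**Lemma A.3.** *Let $1/m\le h\le\tau$ and $\eta=\min(h,\delta)$. For every $\|b\|\le M+1$, there is a statistic $\Gamma(b)$, based on the last part of the batch, such that, with $d=\|b-\beta\|$,*
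$$\|\Gamma(b)-\beta\|_2\le C(mh^3)^{-1/2}(1+\delta/h)^C(1+d/\eta)^{\ell+1}. \tag{A6}$$
*If $d\le d_0$, then also*
$$\|E\Gamma(b)-\beta\|\le Ch^q(1+d/h)^{\ell+1}. \tag{A7}$$

**Proof.** Note that $\delta\le(mh^3)^{-1/2}$. If $\ell=0$, then $q=1$ and $\Gamma(b)=b$ suffices. Assume now that $\ell\ge1$.

*Reduction to a polynomial.* Put $\theta_\nu=\nabla^\nu G(b)$, $\Delta=\beta-b$ and
$$F(u)=\sum_{\nu\le\ell}\theta_\nu[u,\dots,u]/\nu!.$$
Then $\|F(\Delta)\|\le Cd^q$ and $\|\theta_0\|\le Cd$.

Average $\xi_{1,\tau}(b)$ over a separate sub-block of size at least $cm$. Let $H$ be the Frobenius projection of this average onto the symmetric matrices between $-CI$ and $-d_0I$. Fix a constant integer $I_0\ge q(2s+1)/(q-1)$ with $I_0\ge q$. If $d\le d_0$, the set of matrices contains $\theta_1$, so (A2) and Rosenthal's inequality give
$$E\|H-\theta_1\|^{I_0}\le C\tau^{(q-1)I_0}\le Cm^{-q}\le Ch^q.$$

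Define $u_0=0$ and $u_{i+1}=u_i-H^{-1}F(u_i)$ for $i<I_0$. By induction, $\|u_i\|\le Cd$. Consequently,
$$\|u_{i+1}-\Delta\|\le C(\|H-\theta_1\|+d)\|u_i-\Delta\|+Cd^q.$$
Iterating this inequality gives
$$E\|u_{I_0}-\Delta\|\le C(h^q+d^q)\qquad\text{if }d\le d_0. \tag{A8}$$

Each coordinate of $u_{I_0}$ is a polynomial of bounded degree in the entries of $\theta_0,\dots,\theta_\ell$. Its coefficients are bounded and depend only on $H$. Call an entry of $\theta_\nu$ a factor of order $\nu$. By induction, every monomial has a factor of order zero, and a monomial with a factor of order $\nu$ has at least $\nu$ factors of order zero. We define $\Gamma(b)$ as $b+u_{I_0}$, with each monomial replaced by the estimate below.

*Estimation of a monomial.* Let the factors have orders $\nu_1,\dots,\nu_g$, and give each factor its own sub-block of size at least $cm$. Put $t_j=2^{-j}\tau$. Let $\hat\theta_{ij}$ be the average, over sub-block $i$, of the relevant entry of $\xi_{\nu_i,t_j}(b)-\xi_{\nu_i,t_{j-1}}(b)$, with the second term omitted for $j=0$. Then $\sum_jE\hat\theta_{ij}$ converges absolutely to the $i$th factor.

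Put $D=\delta+d$. By (A2),
$$|E\hat\theta_{ij}|\le Cv_{ij}2^{-qj},\qquad\|\hat\theta_{ij}\|_2\le Cv_{ij}2^{3j/2}.$$
Here $v_{ij}=\delta t_j^{-\nu_i}$ for $j\ge1$, while $v_{i0}=D$ if $\nu_i=0$ and $v_{i0}=1$ otherwise. Let $J\ge0$ be the least integer with $t_J\le h(1+\delta/h)^{-\ell/(q-\ell)}$. We estimate the monomial by
$$\sum_{j_1+\dots+j_g\le J}\ \prod_{i=1}^g\hat\theta_{ij_i}.$$

Let $W_S$ be the sum of $\prod_iv_{ij_i}$ over the tuples with $j_1+\dots+j_g=S$. Then $W_0\le CD$. We claim that, for $S\ge1$,
$$W_S\le C\delta(1+D/t_S)^\ell(1+\tau^{q-\ell}S^g). \tag{A9}$$
Call factor $i$ *active* if $j_i\ge1$, and let $\nu$ be the largest active order. There are three cases.

1. Suppose that $\nu=0$. The $g$ tuples with one active factor contribute at most $C\delta$. Each of the others contributes at most $C\delta^2\le C\delta\tau^{q-\ell}$, and there are at most $(S+1)^g$ of them.
2. Suppose that exactly one active factor has positive order, and that its level is $j$. The factors of order zero contribute at most $CD^\nu$, so the product is at most $C\delta(D/t_S)^\nu2^{-(S-j)}$. There are at most $g(S-j+1)^g$ such tuples for each $j$. Summing over $j$ gives at most $C\delta(1+D/t_S)^\ell$.
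3. Suppose that at least two active factors have positive order. Together they contribute at most $\delta t_S^{-\nu}\tau^{q-\ell}$, and the factors of order zero contribute at most $CD^\nu$. There are at most $(S+1)^g$ such tuples.

This proves (A9). Since $J\le C\log m$, we have $\tau^{q-\ell}S^g\le C\{1+(S-J)_+\}^g$. By independence of the sub-blocks, the bias of the estimated monomial is at most
$$C\sum_{S>J}2^{-qS}W_S\le Ct_J^{q-\ell}(h+\delta+d)^\ell\le Ch^q(1+d/h)^\ell.$$
Together with (A8), this gives (A7). The $L^2$ norm of the estimated monomial is at most
$$C\sum_{S\le J}2^{3S/2}W_S\le CD+C(mt_J^3)^{-1/2}(1+D/t_J)^\ell.$$
Finally, $t_J\ge\frac12h(1+\delta/h)^{-\ell/(q-\ell)}$ and $d\le D\le\delta(1+d/\eta)$. This gives (A6). ∎

### A.4. Proof of Proposition 2.1(i) and of the upper bound in Theorem 2.1

Condition on $b_0$, and use the schedule (A4) with $\eta=\min(h,\delta)$. Step B is the recursion
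$$b_l=\Pi(b_{l-1}+\varsigma V_l),\qquad1\le l\le T. \tag{A10}$$
Here $V_l$ runs through the signed draw of $G(b_{l-1})$ given by Lemma A.2, with parameter $\eta_l$ and a fresh block of size $m_l$. The total cost is at most
$$C\sum_lm_l(m_l\eta_l)^{-1/(1-a_0)}\le C\Lambda_{a_0}(m,\eta)=C\max(1,\Lambda).$$

Suppose that $\|b_0-\beta\|\le d_0/2$. Along every path, (A1) gives
$$\|b_l-\beta\|\le\rho\|b_{l-1}-\beta\|+\varsigma\|V_l-G(b_{l-1})\|.$$
Apply Minkowski's inequality under the path probabilities $w_{\mathbf i}=E\hat w_{\mathbf i}$. It shows that the end points form a signed draw of $\beta$ with accuracy
$$\rho^Td_0+C\sum_l\rho^{T-l}\eta_l\le C\eta.$$

Since the weights add to one,
$$\hat\beta_h-\beta=\sum_{\mathbf i}\hat w_{\mathbf i}\{\Gamma(b_{\mathbf i})-\beta\},$$
and the two factors in each term are independent. By (A7), the conditional bias is at most $Ch^q$. By (A6) and $\delta/h=\Lambda^{1-a_0}$, the conditional $L^2$ error is at most
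$$\sum_{\mathbf i}\|\hat w_{\mathbf i}\|_2\,\|\Gamma(b_{\mathbf i})-\beta\|_2\le C(mh^3)^{-1/2}e^{C\Lambda}.$$

For any other $b_0$, (A6) bounds the conditional bias by $m^C$ and the conditional $L^2$ error by $m^Ce^{C\Lambda}$. This case has probability at most $Ce^{-cm}$ by (A3), so it changes only the constants. Proposition 2.1(i) follows.

Averaging over the machines gives, with $R=R_1$ and $a=a_0$,
$$R^2\le Ch^{2q}\Big[1+\frac{\exp\{C_2\Lambda_a(m,h)\}}{nh^{2s+1}}\Big],\qquad1/m\le h\le\tau, \tag{A11}$$
where we may take $C_2\ge1$. We show that (A11) implies $R\le Cr_a$ for both $a=a_0$ and $a=1/2$. Put $h_*=r_a^{1/q}\in[1/m,\tau]$.

If $K\le K_a$, then $\Lambda_a(m,h_*)\le1$ and $nh_*^{2s+1}=1$, so we take $h=h_*$. If $K>K_a$, then $\Lambda_a(m,h_*)=L$ and
$$nh_*^{2s+1}=(K/K_a)L^{-(1-a)(2s+1)}\ge ce^{L/2}.$$
Take $h=\min(2C_2h_*,\tau)$. If $h=2C_2h_*$, the exponent in (A11) is at most $L/2$. If $h=\tau$, then $\Lambda_a(m,h)\le1$ and $nh^{2s+1}=K$. In both cases the bracket is bounded. Hence $R_2\le R_1\le Cr_{a_0}$. ∎

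### A.5. Proof of the upper bound in Theorem 2.2

It suffices to prove (A11) with $R=R_3$ and $a=1/2$.

*Normalization and initial value.* Let $Y^0$ denote the unshifted response, so that $E|Y^0|\le2M^2$. Put $B=48M^3$ and $\omega=1/B$. Then $Ee^{\mathrm i\omega Y^0}=\varphi e^{\mathrm i\omega\vartheta}$, with $\varphi\in[1/2,1]$ and $|\vartheta|\le4M^2$. Subtract $\vartheta$ from $Y^0$ and add it to every $\alpha_k$. The data and the slope are unchanged, and now
$$Ee^{\mathrm i\omega Y^0}=\varphi,\qquad\|\beta\|\le5M^2,\qquad E|Y^0|\le6M^2.$$

By the inequalities of Markov and Hoeffding, the median $\tilde\alpha$ of $m'$ responses on machine $k$ lies within $B/2$ of $\alpha_k$, except with probability $Ce^{-cm'}$.

On the first machine, use three sub-blocks of size $\lfloor m/6\rfloor$. Compute $\tilde\alpha$ from the first. Add to it $\omega^{-1}$ times the argument of the mean of $e^{\mathrm i\omega(Y-\tilde\alpha)}$ over the second. The result is within $d_0/4$ of $\alpha_1$, except with probability $Ce^{-cm}$. Subtract it from the responses in the third sub-block, and apply Step A on the ball of radius $5M^2+1$. This gives $b_0$ with $P(\|b_0-\beta\|>d_0/2)\le Ce^{-cm}$. The range of $\Pi$ lies in $\{\|b\|\le7M^2\}$.

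*A shift-invariant score estimate.* Fix $\|b\|\le7M^2$, a block of size $m'$ on every machine, and an integer $1\le N\le m'/10$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-B,B]$ and supported in $[-2B,2B]$. Let $\Psi$ be smooth and even, equal to one near zero and supported in $[-1,1]$.

Split each block into four nearly equal parts, and compute the following quantities, one from each part.

1. The median $\tilde\alpha$.
2. For $0\le j\le N$, the average $U_j$ of all products of $e^{\mathrm i\omega Y}$ over $j$ distinct observations. Put $U_{-j}=\overline{U_j}$.
3. For $|j|\le N$, the average $V_j$ of $\tilde X\chi(Y-\tilde\alpha)e^{\mathrm ij\omega(X^\top b-Y)}$.
4. The average of $\cos\{\omega(Y-Y')\}$ over disjoint pairs of responses.

Average the fourth quantity over all machines, clip it to $[1/4,1]$, and call its square root $\hat\varphi$. Let $\hat G(b)$ be the average over the machines of the real vector
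$$\sum_{0<|j|\le N}c_j\hat\varphi^{-|j|}U_jV_j,\qquad c_j=\frac{\mathrm ij\omega^2}{2\pi}\Psi(j/N).$$
This statistic is invariant under machine-wise shifts, so we may take every $\alpha_k=0$. We claim that
$$\|\hat G(b)-G(b)\|_2\le CN^{-q}+C\{N^3/(Km')\}^{1/2}e^{CN^2/m'}. \tag{A12}$$

First replace $\hat\varphi$ by $\varphi$. Put $W_j=\varphi^{-|j|}U_j$ and $v_j=E(V_j\mid\tilde\alpha)$. Two integrations by parts give $\|v_j\|\le Cj^{-2}$. We have $EW_j=1$, and the orthogonal expansion used in Lemma A.1 gives
$$E|W_j-1|^2\le\sum_{k\ge1}\frac{(Cj^2/m')^k}{k!}\le\frac{Cj^2}{m'}e^{CN^2/m'}.$$
The contribution of one machine is
$$\sum_jc_jW_j(V_j-v_j)+\sum_jc_j(W_j-1)v_j+\sum_jc_jv_j. \tag{A13}$$

The first two sums are centred and independent across machines. The support of $\chi$ is shorter than the period $2\pi B$, and $f$ is bounded. Conditioning on $\tilde\alpha$ and the $W_j$, Parseval's identity therefore bounds the second moment of the first sum by
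$$\frac C{m'}\sum_jj^2E|W_j|^2\le\frac{CN^3}{m'}e^{CN^2/m'}.$$
By Minkowski's inequality, the second sum has $L^2$ norm at most $CN(m')^{-1/2}e^{CN^2/m'}$.

For the third sum, let $g_x$ be the $2\pi B$-periodization of $y\mapsto\chi(y-\tilde\alpha)f(y-x^\top\beta\mid x)$. By Poisson summation, this sum equals $E\{\tilde X(k_N*g_X')(X^\top b)\mid\tilde\alpha\}$, where $k_N$ has Fourier transform $\Psi(\cdot/N\omega)$. The kernel $k_N$ is a Schwartz function with integral one and all higher moments zero, so $|k_N*g_x'-g_x'|\le CN^{-q}$. If $|\tilde\alpha|\le B/2$ and $\|x\|\le2M$, then $g_x'(x^\top b)=f'(x^\top(b-\beta)\mid x)$. The third sum is always bounded, so its $L^2$ distance from $G(b)$ is at most $CN^{-q}+Ce^{-cm'}\le CN^{-q}$. This proves (A12) when $\varphi$ is known.

Using $\hat\varphi$ multiplies $c_j$ by $(\varphi/\hat\varphi)^{|j|}$, which is independent of all variables in (A13). This factor is at most $\Xi=\exp(2N|\hat\varphi-\varphi|)$, and it differs from one by at most $2|j||\hat\varphi-\varphi|\Xi$. Conditionally on $\hat\varphi$, the $L^2$ bounds for the first two sums are thus multiplied by $\Xi$, and the third sum changes by at most $CN|\hat\varphi-\varphi|\Xi$. Hoeffding's inequality gives $P(|\hat\varphi-\varphi|>u)\le2e^{-cKm'u^2}$. Hence $E\Xi^4\le Ce^{CN^2/m'}$ and $E|\hat\varphi-\varphi|^4\le C(Km')^{-2}$. This proves (A12).

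*Iteration.* Use the schedule (A4) with $\eta=h$. Put $b_l=\Pi\{b_{l-1}+\varsigma\hat G(b_{l-1})\}$, where step $l$ uses fresh blocks with $m'=m_l$ and $N=\lceil1/\eta_l\rceil$. By (A12), the conditional $L^2$ error of the score at step $l$ is at most $C\lambda^{-q(T-l)}\mathcal E$, where
$$\mathcal E=h^q+(nh^3)^{-1/2}e^{C/(mh^2)}.$$
By (A1) and $\rho<\lambda^q$,
$$\|b_T-\beta\|_2\le Ce^{-cm}+\rho^Td_0+C\mathcal E\sum_l(\rho/\lambda^q)^{T-l}\le C\mathcal E.$$
Since $\Lambda_{1/2}(m,h)=1/(mh^2)$, the slope of $b_T$ satisfies (A11). ∎

### A.6. Lower bounds

Let $Z$ be uniform on $\{-1,1\}^{p-1}$, and let $x_2$ denote the first non-constant coordinate of $x$. Densities are taken with respect to this design law times Lebesgue measure. The sign $\sigma=\pm1$ indexes two hypotheses, and $\epsilon\in(0,1/4]$ is a small constant depending only on $s$.

**Lemma A.4.** *Let $N\ge1$ be an integer and $0<\zeta\le1$. Let the functions $p_{z,w}$ be entire in $(z,w)$ and have integral one. Suppose that $p_{j,\pm1}$ are positive densities for $j=0,\dots,N$, and that*
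$$m\int\frac{|p_{z,w}-p_{0,1}|^2}{p_{0,1}}\le C_3N\qquad\text{for }|z|\le2N/\epsilon,\ |w|\le2\zeta^{-1/2}. \tag{A14}$$
*Put $Q_\sigma=2^{-N}\sum_j\binom Njp_{j,\sigma(-1)^j}^{\otimes m}$. If $2\epsilon^2e^{C_3}\le e^{-2}$, then $\chi^2(Q_-\|Q_+)\le\zeta e^{-2N}$.*

**Proof.** Put $\Phi(z,w)=p_{z,w}^{\otimes m}$, and use the norm $\|g\|_*^2=\int|g|^2/\Phi(0,1)$. In the region of (A14), $\|\Phi(z,w)\|_*^2\le(1+C_3N/m)^m\le e^{C_3N}$. Moreover,
$$\begin{aligned}Q_+-Q_-&=2^{-N}\sum_j\binom Nj(-1)^j\{\Phi(j,1)-\Phi(j,-1)\}\\&=(-2)^{-N}\int_{[0,1]^N}\int_{-1}^1\partial_z^N\partial_w\Phi(v_1+\dots+v_N,w)\,dw\,dv.\end{aligned} \tag{A15}$$
Apply Cauchy's formula with radii $N/\epsilon$ and $\zeta^{-1/2}$, followed by Minkowski's inequality. The integrand has norm at most $\epsilon^N\zeta^{1/2}e^{C_3N/2}$. Since $Q_+\ge2^{-N}\Phi(0,1)$,
$$\chi^2(Q_-\|Q_+)\le2^N\|Q_+-Q_-\|_*^2\le4\zeta(\epsilon^2e^{C_3}/2)^N\le\zeta e^{-2N}.\qquad∎$$

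Fix a smooth, positive, even, log-concave density $f_0$ with bounded derivatives, such that $f_0(y)=f_0(0)-c_0y^2/2$ on $[-1,1]$ for some $c_0>0$. It can be obtained by extending $\log(2-y^2)$ from $[-1,1]$ to a smooth, even, concave function with quadratic tails, then exponentiating and normalizing. Fix also a smooth odd function $\psi$, supported in $[-1,1]$, with $\psi(u)=u$ for $|u|\le1/2$.

**Construction 1: identical machines.** For $0<h\le1$, take
$$f_0(y)+\sigma c_0\epsilon h^sx_2\psi(y/h).$$
For small $\epsilon$, this density is strongly concave on $[-1,1]$, belongs to $\mathcal P$, and has conditional mode $\sigma\epsilon h^qx_2$. The $\chi^2$ divergence between the two laws is at most $Ch^{2s+1}$. With $h=n^{-1/(2s+1)}$, the divergence for $n$ observations is bounded. Le Cam's two-point method then gives the lower bound $cn^{-q/(2s+1)}$ in all three models. This settles the case $K\le K_a$.

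In the next two constructions, $1\le N\le m$ and
$$h=\epsilon m^{-a}N^{-(1-a)},\qquad\zeta=Nmh^{2s+1}\le1/K_a\le1. \tag{A16}$$

**Construction 2: different error laws ($a=a_0$).** Put $t=(N/m)^{1/(2s+1)}$, so that $Nh=\epsilon t^q$. Define
$$\psi_N(u)=\frac12\sum_{i=0}^N(-1)^i\psi(2u-2i),\qquad p_{z,w}=f_0(y)+c_0\{zht\,\psi(y/t)+w\epsilon h^sx_2\psi_N(y/h)\}.$$
Both perturbations have integral zero and are supported in $[-1,1]$.

For $z=j\in\{0,\dots,N\}$ and $w=\pm1$, the first perturbation has amplitude $O(\epsilon t^s)$ and scale $t$. The second has amplitude $O(\epsilon h^s)$ and scale $h$. Their Hölder norms and second derivatives are therefore $O(\epsilon)$. Hence $p_{j,\pm1}$ is positive, log-concave, and strongly concave on $[-1,1]$.

We have $\psi_N'(u)=(-1)^j$ for $|u-j|\le1/4$, and $(N+1)h\le t/2$. For $|y-jh|\le h/4$, the derivative of $p_{j,\sigma(-1)^j}$ is thus
$$c_0(-y+jh+\sigma\epsilon h^qx_2).$$
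This law therefore belongs to $\mathcal P$. Its intercept is $jh$, and its slope $(\sigma\epsilon h^q,0,\dots,0)$ does not depend on $j$.

In the region of (A14), $|z|h\le2t^q$. The integral in (A14) is then at most
$$Ct^{2s+1}+C\zeta^{-1}Nh^{2s+1}\le CN/m,$$
with $C$ independent of $\epsilon$. Thus Lemma A.4 applies. If $N=m$, then $\Phi$ is a polynomial of total degree at most $N$ in $(z,w)$, and (A15) gives $Q_+=Q_-$.

**Construction 3: shifted machines ($a=1/2$).** Put $t=(N/m)^{1/2}$, so that $Nh=\epsilon t$. Define
$$p_{z,w}=\kappa(y-zh)+w\epsilon h^sx_2\sin(\pi y/h)\,\kappa\{(y-zh)/t\}.$$
The first term integrates to one in $y$. The second integrates to zero because $\pi/h>1/t$. Moreover, $p_{j,\sigma(-1)^j}(y)=f_\sigma(y-jh\mid x)$, where
$$f_\sigma(u\mid x)=\kappa(u)+\sigma\epsilon h^sx_2\sin(\pi u/h)\kappa(u/t).$$
For each $\sigma$, the machines thus differ only by shifts.

By (A5), $\kappa(u/t)\le C\kappa(u)$. Hence $\kappa/2\le f_\sigma\le2\kappa$, and the first moment is bounded. The perturbation has Hölder norm and second derivative $O(\epsilon)$. Since $\hat\kappa\ge0$, the density $\kappa$ has a unique global maximum at zero, and $\kappa''(0)<0$. For small $\epsilon$, therefore, $f_\sigma$ satisfies (C2) and (C3) after centring at its mode. Now $f_\sigma'(0\mid x)=\sigma x_2\pi\epsilon h^q\kappa(0)$, and changing the sign of $\sigma x_2$ reflects $f_\sigma$ about zero. The conditional mode is consequently $\sigma\gamma x_2$, with $\gamma\asymp\epsilon h^q$.

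In the region of (A14), $|zh|\le2t$. By (A5) and Cauchy's estimate,
$$|\kappa(y-zh)-\kappa(y)|\le Ct\kappa(y),\qquad|\kappa\{(y-zh)/t\}|\le C\kappa(y/t).$$
The integral in (A14) is then at most $Ct^2+C\zeta^{-1}\epsilon^2h^{2s}t\le CN/m$, with $C$ independent of $\epsilon$. Lemma A.4 applies again.

If $N=m$, replace the binomial weights by $\kappa(j)$, $j\in\mathbb Z$. These sum to one by Poisson summation. Here $t=1$ and $mh=\epsilon$. For fixed data, the function $z\mapsto\kappa(z)\Phi(z,\pm1)$ is therefore $O(|z|^{-4})$ on $\mathbb R$, and its Fourier transform is supported in $[-1-\epsilon,1+\epsilon]$. This interval contains no odd multiple of $\pi$, so Poisson summation gives $\sum_j(-1)^j\kappa(j)\Phi(j,\pm1)=0$. With these weights, $Q_+=Q_-$.

**Completion of Theorems 2.1 and 2.2.** Let $K>K_a$ and $N=\lceil L\rceil$. Draw the index $j$ independently on each machine. Under hypothesis $\sigma$, the data have law $Q_\sigma^{\otimes K}$. Every realization of the indices belongs to (M2) in Construction 2, and to (M3) in Construction 3.

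If $N=m$, the two laws coincide. Otherwise $N\ge\log(eK/K_a)$, and Lemma A.4 with (A16) gives $K\chi^2(Q_-\|Q_+)\le1$. In either case, $\chi^2(Q_-^{\otimes K}\|Q_+^{\otimes K})\le e-1$. The slopes under the two hypotheses differ by at least $ch^q\ge cr_a$. Le Cam's method gives $R_1\ge R_2\ge cr_{a_0}$ and $R_3\ge cr_{1/2}$.

Finally, for $K>K_a$,
$$\frac{r_a(K,m)}{n^{-q/(2s+1)}}=\big\{(K/K_a)^{1/(2s+1)}L^{-(1-a)}\big\}^q.$$
Since $1\le L\le\log(eK/K_a)$, this ratio is bounded if and only if $K/K_a$ is bounded. ∎

**Proof of Proposition 2.1(ii) and (iii).** For any real statistic $g$, the Cauchy–Schwarz inequality gives the Chapman–Robbins bound
$$(E_{Q_+}g-E_{Q_-}g)^2\le\chi^2(Q_-\|Q_+)\operatorname{Var}_{Q_+}g.$$
If $\delta\le h\le\tau$, then $\Lambda\le1$, and we let $Q_\pm$ be the $m$-fold products from Construction 1. If $1/m\le h<\delta$, we use Construction 2 with $N=\lceil\Lambda\rceil$. Its scale in (A16) lies between $\epsilon h/2$ and $\epsilon h$.

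In both cases, the two slopes differ by at least a constant times $h^q$, and $\chi^2(Q_-\|Q_+)\le Cmh^{2s+1}e^{-\Lambda}$. Let $g$ be the first slope coordinate of $\hat\beta$. If the constant in the bias assumption is small enough, the two means of $g$ differ by at least half the difference of the slopes. Hence $\operatorname{Var}_{Q_+}g\ge ce^\Lambda/(mh^3)$. All components of $Q_+$ have the same slope, so one of them has mean squared error at least this large. This proves (ii).

For (iii), take $N=m$ in Construction 2. Then $g$ has the same mean under $Q_+$ and $Q_-$, although the slopes differ by $2\epsilon(\epsilon/m)^q$. ∎

**Proof of Corollary 2.1.** The upper bound is contained in Theorem 2.1. For the converse, suppose that the average of $g$ has mean squared error at most $r^2$ for every common law in $\mathcal P$. Then, throughout $\mathcal P$, the bias of $g$ is at most $r$ and its total variance is at most $Kr^2$. The same average therefore has mean squared error at most $2r^2$ in (M1). Hence $r\ge R_1/\sqrt2\ge cr_{a_0}$. ∎
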